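\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\normsq}[1]{\norm{#1}^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Multi-Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-randomized Kaczmarz method of George, Yaniv and Needell solves several linear systems whose equations have been mixed together without labels. We give a short, self-contained proof of their theorem that the method converges almost surely from any starting point, and of their conditional linear rate. Almost sure convergence follows from two explicit potential functions, each checked over a single step. One keeps the iterates bounded, and the other decreases in expectation at every distance from the solution. The argument also gives a stronger conclusion: linear convergence in mean square from any starting point, with no conditioning.
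\end{abstract}

\section{Introduction}

Data drawn from several subpopulations may call for one regressor per subpopulation, even though nobody has recorded which observation came from where. This is the problem of latent class regression. George, Yaniv and Needell~\cite{GYN} adapted the randomized Kaczmarz method~\cite{K,SV} to it. Their multi-randomized Kaczmarz (MRK) method reads one observation at a time.

The input is a matrix $M\in\R^{m\times d}$ with nonzero rows $a_1^T,\dots,a_m^T$ and a vector $b\in\R^m$. There are unknown regressors $x_*^{(0)},\dots,x_*^{(n)}\in\R^d$, and each equation $\ip{a_\ell}{x}=b_\ell$ holds for at least one of them. Rescaling an equation does not change the MRK update, so we take $\norm{a_\ell}=1$ and write
\[
\rho_\ell(x)=\ip{a_\ell}{x}-b_\ell
\]
for the signed distance from $x$ to the $\ell$-th hyperplane.

\begin{definition}[Solution set]
For a tuple $X=(x^{(0)},\dots,x^{(n)})$ in the Euclidean space $\R^{d(n+1)}$, let
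\[
h_\ell(X)=\min_{0\le i\le n}|\rho_\ell(x^{(i)})|.
\]
The solution set is $\calS=\{X: h_\ell(X)=0\text{ for all }\ell\}$, and the error of $X$ is $f(X)=\dist(X,\calS)^2$.
\end{definition}

The main theorem of~\cite{GYN} says that MRK converges almost surely to a point of $\calS$. The proof given there, the only one we know of, has three stages. A matrix recursion for the errors of the individual iterates produces a basin of convergence. The iterates are then bounded, by reducing partial projections to full ones and factoring products of projections into blocks, with an induction on rank. Finally, a compactness argument produces a run of favorable steps that leads into the basin. We keep the elementary observations of~\cite{GYN} about a single update. We replace the analysis of products by a potential that no update can increase, and the analysis of entering and leaving the basin by one inequality that holds everywhere.

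The boundedness statement has its own history. Aharoni, Duchet and Wajnryb~\cite{ADW} proved it for full projections. Meshulam~\cite{Mes} gave a simpler proof by induction on dimension and recorded Aharoni's extension to relaxed projections. Bauschke and Tung~\cite{BT} recently treated Hilbert spaces by induction on the number of subspaces; see~\cite{RC} for further references, and~\cite{BL,Har} for related bounds on perceptron-type iterations. Lemma~\ref{lem:bounded} gives a direct proof of the case we need, without induction. None of these results is assumed below.

Three other devices are borrowed. Proving an error bound on each of finitely many linear pieces is a standard idea, as in~\cite{Rob}. Exponential potentials are standard in drift analysis~\cite{Haj}. The stopping argument for the conditional rate follows work on Kaczmarz methods for phase retrieval~\cite{TV,JG}.

\section{The Multi-Randomized Kaczmarz Method}

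Algorithm~\ref{alg:mrk} is the method of~\cite{GYN} in our notation. It maintains a tuple $X_k=(x_k^{(0)},\dots,x_k^{(n)})$. Ordinarily, the iterate nearest to a sampled hyperplane is projected onto it. With probability $r$ a \emph{swap} occurs instead, and a randomly chosen iterate moves that same distance toward the hyperplane. No iterate ever crosses the sampled hyperplane.

\begin{algorithm}[ht]
\caption{Multi-Randomized Kaczmarz~\cite{GYN}}\label{alg:mrk}
\begin{algorithmic}
\State \textbf{Input:} $M$, $b$, starting tuple $X_0$, swap probability $r$, row probabilities $p_1,\dots,p_m>0$.
\For{$k=0,1,2,\dots$}
\State Draw row $\ell$ with probability $p_\ell$.
\State Choose $s$ with $|\rho_\ell(x_k^{(s)})|=h_\ell(X_k)$, breaking ties by any fixed rule.
\State With probability $1-r$ set $t=s$; otherwise draw $t$ uniformly from $\{0,\dots,n\}$.
\State Set $x_{k+1}^{(t)}=x_k^{(t)}-h_\ell(X_k)\sgn\big(\rho_\ell(x_k^{(t)})\big)\,a_\ell$ and keep the other iterates.
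\EndFor
\end{algorithmic}
\end{algorithm}

All draws are independent. The proofs in~\cite{GYN} are written for $p_\ell=1/m$, while ours allow any positive row probabilities. We use the same hypothesis on the data.

\begin{assumption}\label{asm:unique}
Every element of $\calS$ is a reordering of $X_*=(x_*^{(0)},\dots,x_*^{(n)})$.
\end{assumption}

Thus $\calS$ is finite. The regressors are also distinct, since a repeated one could be replaced by an arbitrary vector without leaving $\calS$.

Under Assumption~\ref{asm:unique} there is a threshold $r'\in(0,1)$, depending only on $M$, $b$, $n$ and the row probabilities, for which the following two theorems hold. They are numbered as in~\cite{GYN}.

\begin{theorem}[Conditional linear convergence]\label{thm:local}
Let $0\le r<r'$ and $e_k=\normsq{X_k-X_*}$. There is $C_0\in(0,1)$, depending only on $M$, $b$, $n$, $r$ and the row probabilities, with the following property. For every $c\in(C_0,1)$ and $\delta>0$ there is $\eps>0$ such that, from any state $X_k$ with $e_k<\eps$, some event $A_\delta$ of probability at least $1-\delta$ satisfies
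\[
\E(e_{k+j}\mid A_\delta)\le c^je_k\qquad\text{for all }j\ge0.
\]
\end{theorem}

A start near $X_*$ makes that particular ordering of the regressors the likely limit. From a general start the ordering is random, which is the setting of the main theorem.

\begin{theorem}[Almost sure convergence]\label{thm:main}
Let $0<r<r'$. For every $X_0$, the sequence $X_k$ converges almost surely to a random point $X_\infty\in\calS$. That is, the $n+1$ iterates converge to the $n+1$ distinct regressors in some order. Moreover, there are $C<\infty$ and $\gamma\in(0,1)$, which may depend on $X_0$, such that
\[
\E\normsq{X_k-X_\infty}\le C\gamma^k\qquad\text{for all }k\ge0.
\]
\end{theorem}

The last assertion is not in~\cite{GYN}. Our proof of Theorem~\ref{thm:main} does not use Theorem~\ref{thm:local}.

\section{Proofs}

\subsection{Estimates for a Single Step}

Fix $\eta>0$ so small that $2\sqrt\eta$ is at most every nonzero value of $|\rho_\ell(x_*^{(i)})|$, and at most the distance between any two distinct points of $\calS$. We first bound the mean squared step length from below.

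\begin{lemma}\label{lem:length}
There is $\kappa\in(0,1)$ such that, for every $X$,
\[
\sum_{\ell=1}^m p_\ell\,h_\ell(X)^2\ge\kappa\min\{f(X),\eta\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:length}]
The left side is the minimum, over the finitely many assignments $\tau$ of rows to iterates, of
\[
Q_\tau(X)=\sum_\ell p_\ell\,\rho_\ell(x^{(\tau(\ell))})^2 .
\]
So it suffices to find a positive constant for each $Q_\tau$. Write $Q_\tau(X)=\normsq{LX-g}$ with $L$ linear. If $g$ is outside the range of $L$, then $Q_\tau$ is bounded below by a positive constant, and we are done. Otherwise $g=LZ$ for some $Z$. Every zero of $Q_\tau$ lies in the finite set $\calS$, so $Z\in\calS$ and $L$ is injective. Its least singular value $\sigma$ is then positive, and $Q_\tau(X)\ge\sigma^2\normsq{X-Z}\ge\sigma^2f(X)$.
\end{proof}

From now on we set
\[
r'=\frac{\kappa}{4},\qquad C_0=1-\kappa+4r,\qquad q=\frac{r}{n+1}\min_\ell p_\ell .
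\]
Note that $0<C_0<1$ whenever $0\le r<r'$.

\begin{lemma}\label{lem:step}
Let $Z=(z^{(0)},\dots,z^{(n)})$ be a point of $\calS$ nearest to $X$, let $f=f(X)$, and let $X^+$ be the result of one step from $X$. Then $\normsq{X^+-X}\le f$, and:
\begin{enumerate}
\item[(a)] if $f<\eta$, then $\E\normsq{X^+-Z}\le C_0f$;
\item[(b)] if $f\ge\eta$, then $\normsq{X^+-Z}\le f-\kappa\eta$ with probability at least $q$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Write $h_\ell=h_\ell(X)$, and call a pair $(\ell,t)$ \emph{correct} if $\rho_\ell(z^{(t)})=0$. For a correct pair, $\rho_\ell(x^{(t)})=\ip{a_\ell}{x^{(t)}-z^{(t)}}$. Hence $h_\ell\le|\rho_\ell(x^{(t)})|\le\sqrt f$, and the update with this pair gives
\begin{equation}\label{eq:correct}
\normsq{X^+-Z}=f-2h_\ell|\rho_\ell(x^{(t)})|+h_\ell^2\le f-h_\ell^2 .
\end{equation}
Every row belongs to some correct pair. So every update, correct or not, has length $h_\ell\le\sqrt f$ and satisfies $\normsq{X^+-Z}\le4f$.

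(a) If $x^{(s)}$ is an iterate nearest to hyperplane $\ell$, then
\[
|\rho_\ell(z^{(s)})|\le h_\ell+\norm{x^{(s)}-z^{(s)}}\le2\sqrt f<2\sqrt\eta .
\]
By the choice of $\eta$, the pair $(\ell,s)$ is correct. Thus \eqref{eq:correct} applies whenever there is no swap, and Lemma~\ref{lem:length} gives
\[
\E\normsq{X^+-Z}\le(1-r)(1-\kappa)f+4rf\le C_0f .
\]

(b) By Lemma~\ref{lem:length}, some row has $h_\ell^2\ge\kappa\eta$. A correct pair containing this row is selected with probability at least $q$, and \eqref{eq:correct} applies to it.
\end{proof}

\subsection{Conditional Convergence in Expectation}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
We may take $k=0$. Let $\eps=\eta\min\{\delta,1-C_0/c\}$, let $T$ be the first time $j$ with $e_j\ge\eta$, and let $A_\delta=\{T=\infty\}$. Before time $T$, the nearest point of $\calS$ is $X_*$. By Lemma~\ref{lem:step}(a),
\[
Y_j=C_0^{-\min\{j,T\}}\,e_{\min\{j,T\}}
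\]
is a nonnegative supermartingale, so $\E Y_j\le e_0<\eps$. Since $Y_j\ge\eta$ when $T\le j$, we get $\Prob(T\le j)\le\eps/\eta$ for all $j$. Hence $\Prob(A_\delta)\ge\max\{1-\delta,C_0/c\}$. On $A_\delta$ we have $e_j=C_0^jY_j$, so for $j\ge1$,
\[
\E(e_j\mid A_\delta)\le\frac{C_0^je_0}{\Prob(A_\delta)}\le c\,C_0^{j-1}e_0\le c^je_0 .
\]
The case $j=0$ is trivial.
\end{proof}

\subsection{Convergence with Probability One}

The proof of Theorem~\ref{thm:main} has two parts.
\begin{enumerate}
\item A potential $\Phi$ never increases along the path of an iterate, so $f(X_k)$ is bounded.
\item For a suitable $\lambda$, the potential $1-\exp(-\lambda f(X_k))$ decreases in expectation. The first part makes this decrease geometric.
\end{enumerate}

Let $\calV$ be the finite family of subspaces of $\R^d$ spanned by subsets of $\{a_1,\dots,a_m\}$, including $\{0\}$. Let $\theta$ be the least nonzero value of $\dist(a_\ell,V)$ over all rows $\ell$ and all $V\in\calV$. Put $\beta=\max_\ell|b_\ell|$ and $K=2+(1+\beta)^2/\theta^2$, and define
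\[
\Phi(x)=\max_{V\in\calV}\left\{\dist(x,V)^2+K^{\dim V}\right\}.
\]
Then $\normsq{x}\le\Phi(x)\le\normsq{x}+K^d$. The weights are chosen so that a move toward any of the hyperplanes cannot have increased the distance to the subspace attaining the maximum.

\begin{lemma}\label{lem:bounded}
If $y=x-\alpha\rho_\ell(x)a_\ell$ with $0\le\alpha\le1$, then $\Phi(y)\le\Phi(x)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:bounded}]
Let $V$ attain the maximum in $\Phi(y)$, and let $j=\dim V$. It suffices to show that $\dist(x,V)\ge\dist(y,V)$. If $a_\ell\in V$, the two distances are equal. Otherwise the component $u$ of $a_\ell$ orthogonal to $V$ has $\norm{u}\ge\theta$. Write $y=v+w$ with $v\in V$ and $w\perp V$. Comparing $V$ with $\{0\}$ and with $V+\R a_\ell$, both of which lie in $\calV$, gives
\begin{align*}
\normsq{v}+\normsq{w}+1&\le\normsq{w}+K^j,\\
\normsq{w}-\ip{u}{w}^2/\normsq{u}+K^{j+1}&\le\normsq{w}+K^j .
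\end{align*}
Therefore $\norm{v}\le K^{j/2}$, and
\[
|\ip{u}{w}|\ge\theta\sqrt{K-1}\,K^{j/2}>(1+\beta)K^{j/2}\ge|\rho_\ell(v)| .
\]
So $\rho_\ell(y)=\ip{u}{w}+\rho_\ell(v)$ is nonzero and has the sign of $\ip{u}{w}$. The same is true of $\rho_\ell(x)$, because $\rho_\ell(y)=(1-\alpha)\rho_\ell(x)$. Consequently
\[
\dist(x,V)^2=\normsq{w+\alpha\rho_\ell(x)u}\ge\normsq{w}=\dist(y,V)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $f_k=f(X_k)$. Since $h_\ell(X_k)\le|\rho_\ell(x_k^{(t)})|$, every update has the form in Lemma~\ref{lem:bounded}. Thus $\normsq{x_k^{(i)}}\le\normsq{x_0^{(i)}}+K^d$ for all $i$ and $k$, and there is a deterministic $B$ with $f_k\le B$ for all $k$.

As $r>0$, we have $0<q<1$. Define $\lambda>0$ by $q\exp(\lambda\kappa\eta)=2$, and set $W_k=1-\exp(-\lambda f_k)$. We claim that
\begin{equation}\label{eq:drift}
\E(W_{k+1}\mid X_k)\le W_k-(1-C_0)\,W_k(1-W_k).
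\end{equation}
Suppose first that $f_k<\eta$. A concave function lies below its tangent lines, so
\[
W_{k+1}\le W_k+\lambda(1-W_k)(f_{k+1}-f_k).
\]
Lemma~\ref{lem:step}(a) gives $\E(f_{k+1}\mid X_k)\le C_0f_k$, and \eqref{eq:drift} follows because $\lambda f_k\ge W_k$. Suppose next that $f_k\ge\eta$. Keeping only the contribution of the event in Lemma~\ref{lem:step}(b), we get
\[
\E(1-W_{k+1}\mid X_k)\ge q\exp\big(-\lambda(f_k-\kappa\eta)\big)=2(1-W_k).
\]
This says that $\E(W_{k+1}\mid X_k)\le W_k-(1-W_k)$, which implies \eqref{eq:drift}.

Since $f_k\le B$, we have $1-W_k\ge\exp(-\lambda B)$ and $W_k\ge\lambda\exp(-\lambda B)f_k$. The first bound and \eqref{eq:drift} give $\E W_k\le\gamma^k$ with $\gamma=1-(1-C_0)\exp(-\lambda B)\in(0,1)$. The second then gives $\E f_k\le C_1\gamma^k$ with $C_1=\exp(\lambda B)/\lambda$.

Finally, $\normsq{X_{j+1}-X_j}\le f_j$ by Lemma~\ref{lem:step}, so Minkowski's inequality yields
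\begin{equation}\label{eq:tail}
\E\Big[\Big(\sum_{j\ge k}\norm{X_{j+1}-X_j}\Big)^2\Big]\le\Big(\sum_{j\ge k}\sqrt{\E f_j}\Big)^2\le\frac{C_1\gamma^k}{(1-\sqrt\gamma)^2}.
\end{equation}
The path therefore has finite length almost surely, and converges to some $X_\infty$. By Fatou's lemma $\E f(X_\infty)=0$, so $X_\infty\in\calS$ almost surely. The left side of \eqref{eq:tail} is at least $\E\normsq{X_k-X_\infty}$, which proves the rate.
\end{proof}

\section{Conclusion and Future Work}

Both convergence theorems of~\cite{GYN} follow from estimates on a single step, and so does a global linear rate in mean square. The proof also separates the two conditions on the swap probability. Smallness of $r$ makes Lemma~\ref{lem:step}(a) a contraction, and positivity of $r$ gives the event in Lemma~\ref{lem:step}(b) a chance to occur. Positivity cannot be dropped: for the scalar equations $x=0$ and $x=1$, with $X_0=(0,3)$ and $r=0$, the second iterate never moves.

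The rate $\gamma$ obtained here depends on the starting point and can be extremely close to $1$. It does not explain the fast convergence seen in the experiments of~\cite{GYN}. A natural next question is whether, for Gaussian rows and a fixed number of classes, the time needed to reach a given accuracy is polynomial in the dimension.

\end{document}
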